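# THE EXPECTED ERROR OF THE LINEAR ZERO EMPIRICAL ERROR CLASSIFIER VIA INTEGRATION BY PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier with independent standard Gaussian weights is conditioned, jointly with its learning set, on making no empirical error. The two classes are equiprobable and spherically Gaussian, with means symmetric about the origin at distance $\delta>0$. Each class supplies $N$ learning vectors of dimension $p$. Basalykas, Dičiūnas and Raudys expressed the expected error $EP_N$ of this rule as a ratio of integrals and expanded the ratio by nested applications of Laplace's method. We give a short self-contained proof of both results, with one sign in the formula printed in 1996 corrected. The expansion comes from a single integration by parts identity, which can be iterated to any order. For fixed $\delta$ the remainder is uniform over all $N\ge1$ and $p\ge4$.

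**Key words:** expected error, zero empirical error classifier, asymptotic expansion, integration by parts, dimensionality.

## 1. Introduction

Suppose that a vector $\mathbf X\in\mathbf R^p$ is to be assigned to one of two classes $\pi_1,\pi_2$ by the sign of a linear discriminant function
$$g(\mathbf X)=\mathbf A'\mathbf X+a .$$
The weights $(a,\mathbf A)$ may be computed from estimates of the class densities, or chosen directly so that few learning vectors are misclassified. Either way they are random, and so is the probability of misclassification of the resulting rule. Its mean is the expected error $EP_N$.

For rules of the first kind, formulae for $EP_N$ go back to John (1961) and Okamoto (1963); see McLachlan (1992) for a survey. A rule of the second kind, in which random weights are conditioned on zero empirical error, was considered by Raudys (1993). Basalykas, Dičiūnas and Raudys (1996) found an exact formula for its expected error and an expansion for $N,p\to\infty$, $p/N\to\text{const}$. We refer to their formula number $n$ as (B.$n$); the two results are (B.15) and (B.44). Their proof splits a ratio into four double integrals, applies interior and endpoint versions of Laplace's method one variable at a time, and divides the resulting series. A subsequent letter (Basalykas *et al.*, 1997) restores the names of two authors and reports an arithmetic error in one term of (B.42).

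Dičiūnas and Raudys (2000) later gave a more explicit asymptotic formula for centered classes, and Dičiūnas (2001) extended the exact formula to non-centered classes. We have seen only the abstracts of these two papers and the opening part of the letter, and we claim no priority for the sign correction made below. Chen and El Alaoui (2026) study a different average, in which the learning set is fixed before the weights are drawn.

Since $EP_N$ is a posterior mean, it can also be approached through general Laplace expansions of such means (Lindley, 1980; Tierney and Kadane, 1986; Katsevich and Katsevich, 2026). This moves the remainder estimates into the general theorem. It also calls for extra care when $p/N\to0$, because the posterior mode then approaches the boundary.

Our aim is to prove (B.15) and the corrected (B.44) with elementary calculus alone. The posterior density is proportional to $e^{-NH}$ for a function $H$ of two variables with a critical point $z_0$. We write a function $f-f(z_0)$ as a combination of the two partial derivatives of $H$ and integrate by parts, which gains a factor $1/N$. The proof needs no Gaussian approximation, no estimate of the normalizing constant and no division of series. For fixed $\delta>0$, under the assumptions of Section 2, it gives every order of the expansion uniformly in $p\ge4$.

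The underlying device is known. It is the Schwinger–Dyson recursion, presented for formal power series by Gwilliam and Johnson-Freyd (2012) and used for Gaussian integrals in Etingof (2024, Section 2.2). Woodroofe (1992) obtained posterior expansions from the related identity of Stein. What we add is an explicit division adapted to this classifier, which makes the recursion rigorous and uniform.

## 2. Main assumptions

We use the model of Basalykas *et al.* (1996):

- the classes have prior probabilities $1/2$ and distributions $\mathrm N(\mathbf C_1,\mathbf I)$ and $\mathrm N(\mathbf C_2,\mathbf I)$, where $\mathbf C_1+\mathbf C_2=\mathbf 0$ and $\delta=|\mathbf C_1-\mathbf C_2|>0$;
- the learning set consists of $N$ vectors from each class, all independent;
- the $p+1$ components of $(a,\mathbf A)$ are independent $\mathrm N(0,1)$ variables, independent of the learning set.

Let $S$ be the event that $g>0$ on all learning vectors from $\pi_1$ and $g\le0$ on all those from $\pi_2$. Then $EP_N$ is the probability that a new independent observation is misclassified, given $S$. The conditioning acts on the weights and the learning set jointly.

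Throughout, $\delta$ is fixed, $N\ge1$ and $p\ge4$. No constant in our estimates depends on $N$ or $p$. Put
$$c=\frac\delta2,\qquad \lambda_1=\frac{p+1}{2N},\qquad \lambda_2=\frac{p-3}{2N},\qquad m(x)=\frac{\varphi(x)}{\Phi(x)},$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Since $x\Phi(x)+\varphi(x)=\int_{-\infty}^x\Phi(t)\,dt>0$, we have
$$m>0,\qquad m'(x)=-m(x)\bigl(x+m(x)\bigr)<0. \tag{1}$$
In particular, $\mu=\min_{|x|\le c+3}\bigl(-m'(x)\bigr)$ is positive.

## 3. Integral representation of the expected error

The reduction to two variables follows Raudys (1993) and Basalykas *et al.* (1996). Write $\mathbf C_1=c\,\mathbf e$ with $|\mathbf e|=1$, and set
$$u=\frac{\mathbf A'\mathbf e}{|\mathbf A|},\qquad w=\frac a{|\mathbf A|}.$$
Given the weights, $g(\mathbf X)/|\mathbf A|$ has distribution $\mathrm N(cu+w,1)$ in $\pi_1$ and $\mathrm N(-cu+w,1)$ in $\pi_2$. Hence $S$ has conditional probability $[\Phi(cu+w)\Phi(cu-w)]^N$, and the conditional error is
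$$F(u,w)=\tfrac12\Phi(-cu-w)+\tfrac12\Phi(-cu+w).$$

To find the prior law of $(u,w)$, let $v=\mathbf A'\mathbf e$ and $t=|\mathbf A-v\mathbf e|$. The density of $(a,v,t)$ is proportional to $t^{p-2}e^{-(a^2+v^2+t^2)/2}$. The substitution $(a,v,t)=r\,(w,u,\sqrt{1-u^2})$ has Jacobian $r^2/\sqrt{1-u^2}$, and turns this into
$$r^p(1-u^2)^{(p-3)/2}e^{-r^2(1+w^2)/2}.$$
Integration over $r>0$ leaves a multiple of $(1-u^2)^{(p-3)/2}(1+w^2)^{-(p+1)/2}$. By Bayes' rule,
$$EP_N=\int_{-\infty}^{\infty}\int_{-1}^1F\rho\,du\,dw,\qquad \rho=\frac{e^{-NH}}{\iint e^{-NH}\,du\,dw}, \tag{2}$$
where
$$H(u,w)=-\ln\Phi(cu+w)-\ln\Phi(cu-w)-\lambda_2\ln(1-u^2)+\lambda_1\ln(1+w^2).$$
Splitting both integrals at $u=0$ gives (B.15).

## 4. Asymptotic expansion for the expected error

The function $H$ is even in $w$, and its partial derivatives are
$$H_u=\frac{2\lambda_2u}{1-u^2}-c\,m(cu+w)-c\,m(cu-w),$$
$$H_w=\frac{2\lambda_1w}{1+w^2}+m(cu-w)-m(cu+w).$$

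***Restriction to a rectangle.*** By (1), we have $H_w\ge m(cu-1)-m(cu+1)\ge2\mu$ for $w\ge1$. For $u\le0$ one of the numbers $cu\pm w$ is nonpositive, so $H_u\le-c\,m(0)$. With $\kappa=\min\{2\mu,\ c\,m(0)/3\}$ it follows that
$$\rho(u,w+1)\le e^{-\kappa N}\rho(u,w)\quad\text{for }w\ge1,$$
$$\rho(u,w)\le e^{-\kappa N}\rho(u+\tfrac13,w)\quad\text{for }-1<u\le-\tfrac13 .$$
Integrating these inequalities and using evenness in $w$, we obtain
$$\iint_{(u,w)\notin K_0}\rho\,du\,dw\le2e^{-\kappa N},\qquad K_0=[-\tfrac13,1]\times[-2,2]. \tag{3}$$

We work from now on in the larger rectangle $K=[-\frac23,1]\times[-3,3]$, and write $\langle f\rangle=\iint_Kf\rho\,du\,dw$. Fix a smooth function $\chi:K\to[0,1]$ which equals $1$ on $K_0$ and vanishes on the three sides $u=-\frac23$, $w=\pm3$.

A smooth function on $K$, possibly depending on $N$ and $p$, will be called *tame* if it and each of its partial derivatives are bounded uniformly in $N$ and $p$. Sums, products and derivatives of tame functions are tame. So is the reciprocal of a tame function that is bounded below by a positive constant. Clearly $F$ and $\chi$ are tame.

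***Division by the gradient.*** Put $s=1+\lambda_2$ and
$$U=\frac{(1-u)H_u}{s},\qquad W=\frac{H_w}{s}.$$
The factor $1-u$ removes the pole of $H_u$ at $u=1$. Since $\lambda_2\le\lambda_1\le2s$, both $U$ and $W$ are tame. By (1), on $K$ we have
$$U_u(u,0)=\frac2s\left(\frac{\lambda_2}{(1+u)^2}+c\,m(cu)-c^2(1-u)m'(cu)\right)\ge\min\{\tfrac12,\ 2c\,m(c)\}, \tag{4}$$
$$\frac{W(u,w)}w=\frac1s\left(\frac{2\lambda_1}{1+w^2}-\int_{-1}^1m'(cu+tw)\,dt\right)\ge\min\{\tfrac15,\ 2\mu\}. \tag{5}$$
As $U(0,0)<0<U(1,0)$, inequality (4) shows that $U(u,0)$ has exactly one zero $u_0$ in $(0,1)$. Equivalently, $u_0$ is the unique root in $(0,1)$ of
$$\delta\,\varphi(\delta u/2)\,(1-u^2)=2\lambda_2u\,\Phi(\delta u/2). \tag{6}$$
Let $z_0=(u_0,0)$. For a tame $f$, consider the divided differences
$$D_1f=\frac{f(u,0)-f(z_0)}{u-u_0}=\int_0^1f_u\bigl(u_0+t(u-u_0),0\bigr)\,dt,$$
$$D_2f=\frac{f(u,w)-f(u,0)}w=\int_0^1f_w(u,tw)\,dt .$$
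The integral forms (Hadamard's lemma) show that both are tame. By (4) and (5), $D_1U$ and $D_2W=W/w$ are bounded below by positive constants. Therefore
$$\alpha=\frac{D_1f}{D_1U},\qquad \gamma=\frac{D_2(f-\alpha U)}{D_2W}$$
are tame, and $\alpha$ depends on $u$ only.

Since $U(z_0)=0$, the function $f-\alpha U$ equals $f(z_0)$ on the line $w=0$. Consequently
$$f-\alpha U-f(z_0)=w\,D_2(f-\alpha U)=\gamma W.$$
In terms of the tame functions $\xi(u)=(1-u)\alpha/s$ and $\eta=\gamma/s$, this reads
$$f-f(z_0)=\xi H_u+\eta H_w,\qquad \xi(1)=0. \tag{7}$$

***Integration by parts.*** Define
$$Lf=(\chi\xi)_u+(\chi\eta)_w .$$
This is again a tame function. Since $\rho_u=-NH_u\rho$ and $\rho_w=-NH_w\rho$, identity (7) gives
$$(\chi\xi\rho)_u+(\chi\eta\rho)_w=\bigl[Lf-N\chi\,(f-f(z_0))\bigr]\rho .$$
The left side has integral zero over $K$, because $\chi$ vanishes on three sides and $\xi$ vanishes on the fourth. Thus
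$$\bigl\langle\chi\,(f-f(z_0))\bigr\rangle=\frac1N\langle Lf\rangle .$$
By (3), we have $\langle\chi f\rangle=\langle f\rangle+O(e^{-\kappa N})$ and $\langle\chi\rangle=1+O(e^{-\kappa N})$. Hence every tame $f$ satisfies
$$\langle f\rangle=f(z_0)+\frac1N\langle Lf\rangle+O(e^{-\kappa N}). \tag{8}$$

By (2) and (3), $EP_N=\langle F\rangle+O(e^{-\kappa N})$. Apply (8) successively to $F,LF,\dots,L^{k-1}F$. Since $L^kF$ is bounded, for every fixed $k\ge1$ we get
$$EP_N=\sum_{j=0}^{k-1}\frac{(L^jF)(z_0)}{N^j}+O(N^{-k}). \tag{9}$$
The operator $L$ depends on $N$ and $p$ only through $\lambda_1$ and $\lambda_2$.

***The first two coefficients.*** The leading term is $F(z_0)=\Phi(-cu_0)$. For the next one, take $f=F$ in (7). Since $\chi=1$ near $z_0$,
$$(LF)(z_0)=\xi'(u_0)+\eta_w(z_0).$$
Differentiate (7) at $z_0$ once in $u$, twice in $u$, and twice in $w$. We have $H_u(z_0)=0$, while $H_w$ and $H_{www}$ vanish on the whole line $w=0$. So at $z_0$
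$$F_u=\xi H_{uu},\qquad F_{uu}=2\xi'H_{uu}+\xi H_{uuu},\qquad F_{ww}=2\eta_wH_{ww}+\xi H_{uww}. \tag{10}$$

In the notation of the 1996 paper, $H(u,0)=-2Z(u)$ and $H_{ww}(u,0)=2\beta_1(u)$, where
$$Z(u)=\ln\Phi(cu)+\frac{\lambda_2}2\ln(1-u^2),\qquad \beta_1(u)=\lambda_1-m'(cu).$$
By (1), $Z''<0$ and $\beta_1>0$. With $\varphi_0=\varphi(cu_0)$, the left sides in (10) are $-c\varphi_0$, $c^3u_0\varphi_0$ and $cu_0\varphi_0$. Solving the three equations in turn gives
$$\xi=\frac{c\varphi_0}{2Z''},\qquad 
\xi'=-\frac{c\varphi_0}4\left(\frac{c^2u_0}{Z''}+\frac{Z'''}{(Z'')^2}\right),\qquad 
\eta_w=\frac{c\varphi_0}4\left(\frac{u_0}{\beta_1}-\frac{\beta_1'}{Z''\beta_1}\right).$$
Inserting $\xi'+\eta_w$ into (9) with $k=2$ completes the proof of the following result.

**Theorem.** *Under the assumptions of Section 2, the expected error is given exactly by (2) and has the expansion (9) to every order, uniformly in $N\ge1$ and $p\ge4$ for fixed $\delta>0$. In particular, with $u_0$ defined by (6),*
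$$EP_N=\Phi\left(-\frac{\delta u_0}2\right)+\frac{\delta e^{-u_0^2\delta^2/8}}{8N\sqrt{2\pi}}\left(\frac{u_0}{\beta_1}-\frac{u_0\delta^2}{4Z''}-\frac{Z'''}{(Z'')^2}-\frac{\beta_1'}{Z''\beta_1}\right)+R, \tag{11}$$
*where $|R|\le C(\delta)/N^2$, and $\beta_1,\beta_1',Z'',Z'''$ are evaluated at $u_0$.*

By (1), with $m_0=m(\delta u_0/2)$ and $m_1=\delta u_0/2+m_0$, these four quantities are
$$\beta_1=\lambda_1+m_0m_1,\qquad \beta_1'=\frac\delta2\,m_0\bigl(1-m_1(m_1+m_0)\bigr),$$
$$Z''=-\frac{\lambda_2(1+u_0^2)}{(1-u_0^2)^2}-\frac{\delta^2}4m_0m_1,\qquad Z'''=-\frac{2\lambda_2u_0(3+u_0^2)}{(1-u_0^2)^3}-\frac{\delta^2}4\beta_1' .$$
Because the remainder is uniform, the theorem covers the limit $N,p\to\infty$, $p/N\to\text{const}$, including the case where the constant is zero.

Formula (11) agrees with (B.44) except that the term $u_0\delta^2/(4Z'')$ is printed there with a plus sign. The minus sign also follows from the 1996 calculation: substituting (B.29)–(B.31) into the left side of (B.42) produces $-u_0\delta^2/8$ where $+u_0\delta^2/8$ is printed. Thus the discrepancy arises in the formula named in the 1997 letter.

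## 5. Numerical results

One entry of Table 2 of Basalykas *et al.* (1996) shows the size of the sign correction. For $\delta=4$, $p=10$, $N=6$, equation (6) gives $u_0\approx0.56493$. The four terms in the bracket of (11) are approximately $0.4524$, $0.7563$, $0.5131$ and $-0.1575$, and the factor before the bracket is $0.01756$.

| Quantity | Value |
|---|---|
| Main term $\Phi(-\delta u_0/2)$ | 0.1293 |
| Formula (B.44) as printed | 0.1302 |
| Formula (11) without $R$ | 0.1567 |
| Integral (B.15) as tabulated in 1996 | 0.1553 |

This is only an illustration, and the proof does not rely on it. We have not recomputed the tabulated integrals. For $\delta=1$ they already lie below the printed values of (B.44), and the sign correction widens that gap.
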